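\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rf}{\mathrm{Ref}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\wt}{wt}

\begin{document}

\title{Reversing and reprogramming local quantum dynamics\\ without learning them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One can run an unknown shallow circuit or local Hamiltonian backward by first learning it, but reaching diamond distance $\eps$ on $n$ qubits in this way takes $\Omega(n/\eps)$ queries. We show that skipping the classical description gives an exponential saving. Let $U$ be a constant-depth circuit with arbitrary unknown gates on a known bounded-degree graph. We simulate $m$ calls to $U^\dagger$, $U^T$ or $U^*$ with $O(m+\log(n/\eps))$ forward queries, and one call with zero error using $O(\log n)$ expected queries. Now let $H=\sum_a\theta_aP_a$ be a Hamiltonian on a $D$-dimensional lattice with known local terms and unknown coefficients, accessible only through $e^{-i\tau H}$ for one small constant $\tau$. We simulate any local Hamiltonian $\sum_a\theta_aG_a$ for time $T\ge1$ with $O(T\log^D(nT/\eps))$ queries. This includes backward, fractional and controlled evolution. These protocols use polynomially many gates. Our approach represents the unknown coefficients as approximate eigenvalues of known non-Hermitian operators on a few Choi states, and spends one fresh query to implement a function of these operators.
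\end{abstract}

\tableofcontents

\section{Introduction}

A main reason to learn a quantum process is to do things with it that the device does not offer. A description lets us run the process backward, control it on a qubit, or use it inside amplitude estimation. Huang, Liu, Broughton, Kim, Anshu, Landau and McClean~\cite{HLB} showed that any shallow circuit $U$ can be learned in polynomial time, and their learned circuit implements both $U$ and $U^\dagger$. They also found a sharp contrast between gate sets. On a known geometry, a circuit over a finite gate set is learned exactly from $O(1)$ queries, while for continuous gates their algorithm uses $O(n^2\log(n)/\eps^2)$ samples. A polynomial cost is unavoidable, because about $n$ real parameters must each be estimated to accuracy about $\eps/n$.

This raises the question of whether the polynomial cost belongs to \emph{using} unknown dynamics, or only to writing them down. We show that it belongs only to writing them down.

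\begin{theorem*}[Summary of main results]
Given only forward, uncontrolled queries, there are polynomial-time quantum algorithms that (1) invert an unknown shallow circuit on a known bounded-degree graph with constant query overhead, after logarithmically many initial queries; and (2) turn one short time step of an unknown lattice Hamiltonian into evolution under any local Hamiltonian that depends linearly on the same coefficients, with polylogarithmic query overhead.
\end{theorem*}

There are two obstacles. First, general methods for inverting a unitary have a cost polynomial in its dimension. We cannot simply apply them to a small region, since every query entangles the region with its surroundings. Second, stored outputs of $U$ cannot serve as an exact program for a continuous family of gates~\cite{NC}. We handle both obstacles with a \emph{tilted query}. The probe sent through $U$ is slightly biased, in a way that depends on the data and on earlier outputs of $U$. Afterward, a local operation restores the probe to a state that is independent of the data, and the desired gate is left behind.

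\subsection{Background}

\paragraph{Learning local dynamics}
The algorithm of~\cite{HLB} estimates the observables $U^\dagger C_iU$, for single-qubit Paulis $C_i$, and sews them into a circuit for $U\otimes U^\dagger$. The sewing identity also appears in the theory of quantum cellular automata~\cite{ANW}. He et al.~\cite{HLSZY} improved the dependence on precision to Heisenberg scaling. Local Hamiltonians can be learned from evolution over a constant time~\cite{HKT}, and at the Heisenberg limit~\cite{HTFS,BLMT}. The lower bound $\Omega(n/\eps)$ applies to all such algorithms when the goal is diamond distance $\eps$.

\paragraph{Transforming an unknown unitary}
Any unitary can be inverted exactly with finitely many queries~\cite{YSM,CMLZW}. On $n$ qubits the cost is $\Theta(4^n)$, even at small constant error~\cite{OYM,CYZ}; see~\cite{OptInv,OptTr} for recent results on inversion and transposition. Refocusing sequences have polylogarithmic dependence on $1/\eps$, but also depend on the dimension~\cite{SCHL,Fwd}. Fast exact inversion is known for Hamiltonians with special commutation or algebraic structure~\cite{MLW,LJHW}. We assume only locality.

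\paragraph{Transforming an unknown Hamiltonian}
If the evolution can be interrupted arbitrarily often, pulse sequences reverse a local Hamiltonian~\cite{JWB}, and concatenation suppresses their errors to high order~\cite{KL}. Odake et al.~\cite{OKSM} implement general linear transformations of $H$. For local Hamiltonians they use $\mathrm{poly}(n)T^2/\eps$ queries, whose duration shrinks with $\eps$. We know of no earlier protocol, for general shallow circuits or general lattice Hamiltonians, whose query overhead is polylogarithmic in both $n$ and $1/\eps$.

\subsection{Our Results}

\subsubsection{Reversing shallow quantum circuits}

Here $U$ has constant depth and acts along the edges of a known bounded-degree graph. The gates are arbitrary, and their placement is unknown.

\begin{theorem}[Constant overhead; see Theorem~\ref{thm:shallow}]
Any algorithm making $m$ calls to $U^\dagger$, $U^T$, $U^*$ or controlled-$(U\otimes U^\dagger)$ can be simulated to error $\eps$ with $O(m+\log(n/\eps))$ queries to $U$.
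\end{theorem}

The error can be removed entirely if the number of queries may be random.

\begin{theorem}[Zero error; see Theorem~\ref{thm:exact}]
Each of $U^\dagger$, $U^T$ and $U^*$ can be implemented exactly with $O(\log n)$ expected queries and $O(n\log n)$ expected gates. If the graph is unknown, $\mathrm{poly}(n)$ expected queries suffice.
\end{theorem}

Both results also hold for quantum cellular automata.

\subsubsection{Reprogramming local Hamiltonian dynamics}

Now let $U=e^{-i\tau H}$ with $H=\sum_a\theta_aP_a$. The Pauli terms are known and have bounded degree, the coefficients are unknown, and $\tau$ is a small constant. This unitary has no strict lightcone. Nevertheless, it gives coherent access to its own table of coefficients.

\begin{theorem}[An oracle for the coefficients; see Theorem~\ref{thm:oracle}]
Simulating $m$ controlled calls to the oracles $\ket a\mapsto e^{-is\theta_a}\ket a$, $|s|\le 1$, to error $\eps$ takes $\Theta(m+\log(1/\eps))$ queries to $U$, independently of $n$.
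\end{theorem}

On a lattice, one query serves many coefficients at once.

\begin{theorem}[Reprogramming; see Theorem~\ref{thm:lattice}]
On a $D$-dimensional lattice, let $G_a$ be any known bounded Hermitian operators located near $P_a$. Evolution under $\sum_a\theta_aG_a$ for time $T\geq1$ can be implemented to error $\eps$ with $O(T\log^D(nT/\eps))$ queries to $U$.
\end{theorem}

\subsection{Discussion}

\paragraph{The value of time reversal}
For general dynamics, inverse queries provably help with out-of-time-order correlators~\cite{CSM}, amplitude estimation~\cite{TW} and Hamiltonian testing~\cite{ACCGL}. Our results bound this advantage for every task at once. For shallow circuits on a known geometry, it is at most a constant factor plus $O(\log n)$ queries. For lattice Hamiltonians with known terms, it is at most polylogarithmic.

\paragraph{What the protocols need}
The protocols use noiseless queries and quantum memory, and they output no classical description. The device must remain available, since each call consumes fresh queries. Knowledge of the geometry is necessary: without it, inverting even one two-qubit gate takes $\Omega(\min\{n,\eps^{-1/2}\})$ queries (Proposition~\ref{prop:geometry}).

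\paragraph{Open questions}
We do not know whether shallow circuits can be inverted exactly with $O(1)$ queries in the worst case. For Hamiltonians, we leave open whether the factor $\log^D(nT/\eps)$ is needed, and whether reversal remains this cheap when $\tau$ is a large constant.

\section{Technical overview}

\subsection{Coefficients as eigenvalues}

Apply $U$ to halves of EPR pairs. On the resulting Choi state, a Pauli $C$ on the output acts exactly as $(U^\dagger CU)^T$ does on the reference. Learning algorithms take expectation values of this relation, and so incur shot noise. We keep it as an equation between vectors, average it over $O(k)$ copies, and solve it for the coefficients. The result is a family of known bounded operators $\Theta_a$ with
\[
\|\Theta_a\Omega-\theta_a\Omega\|\le 2^{1-k},
\]
where $\Omega$ is the state of the copies. The $\Theta_a$ are not Hermitian. They resemble annihilation operators acting on a coherent state, so this accuracy does not let us measure $\theta_a$.

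\subsection{Tilting a query}

To apply $e^{-i\theta_aG}$ to the data, we would like to apply $L=e^{-iG\otimes\Theta_a}$ to the data and $\Omega$. This map is not unitary. Its defect $L^\dagger L-I$ is a combination of terms containing $\Theta_a-\Theta_a^\dagger$, so we must somehow use the fact that $\theta_a$ is real. A fresh query supplies this fact, because $C$ is Hermitian.

Before the query, we multiply the EPR pairs by $(I+\Gamma)^{1/2}$. Here $\Gamma$ acts on the data, on $\Omega$ and on the new reference. This is a physical operation whenever $\Gamma$ has zero partial trace over the reference. We choose $\Gamma$ so that $I+\Gamma$ and $L^\dagger L$ give the same inner products on all states that can arise. A known isometry then finishes the job. For example, if $U=e^{-i\tau\theta Z}$, the leading term is $\Gamma=G\otimes Z/\tau$. The probe has mean spin $G/\tau$, and it kicks back the phase $-\theta G$.

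Obtaining an isometry from equal inner products is a standard step in quantum state conversion~\cite{LMRSS}. Our ordering of operators, with adjoints on the left, follows Agler's hereditary calculus~\cite{AM}. The short-time series that we invert is of the kind used for learning in~\cite{HKT}, and the sharing of one query among distant regions follows~\cite{HLB}.

\subsection{Removing the error}

For a shallow circuit, $U^\dagger CU$ lies in a known span of boundedly many Pauli strings. We feed $U$ an antisymmetric state, a device also used for complex conjugation in~\cite{MSM}. Cramer's rule then gives an exact pure state whose amplitudes are the Pauli coefficients. A tilted query uses two such states to apply either controlled-$U^\dagger CU$ or the identity, and tells us which. This is a success-or-draw protocol in the sense of~\cite{DQSM}, so we can repeat it until it succeeds.

\section{Preliminaries}

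A query applies $U$ to an $n$-qubit register, called $\In$ before the query and $\Out$ after it. An object is \emph{known} if it does not depend on $U$. Simulating an algorithm to error $\eps$ means reproducing its final state to trace distance $\eps$ on every input, including entangled inputs. Throughout, $0<\eps\le1/30$.

For a set $B$ of qubits, $\Phi_B$ denotes EPR pairs between $\In_B$ and a reference register $\Rf_B$. We write $\tr$ for the trace normalized by $\tr I=1$, and $\tr_{\Rf}$ for the normalized partial trace. Identity factors are omitted. For a unit vector $x$ on $\In_{B^c}$ and any further registers, put
\[
v(x)=U(x\otimes\Phi_B).
\]
The Choi state is $\ket U=U\Phi_{[n]}$.

\begin{fact}[Moving an observable to the reference]\label{fact:transpose}
Let $O$ be supported in $B$. With $O^T$ acting on $\Rf_B$ and $C$ on $\Out$,
\[
\|(O^T-C)v(x)\|\le\|O-U^\dagger CU\|.
\]
\end{fact}
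\noindent Indeed, the vector on the left equals $(UO-CU)(x\otimes\Phi_B)$.

\begin{fact}[Sewing~\cite{ANW,HLB}]\label{fact:sew}
On two $n$-qubit registers, let $S_i$ swap the $i$-th qubits and let $S=\prod_iS_i$. The operators
\[
W_i=(U^\dagger\otimes I)S_i(U\otimes I)=\frac12\Big(I+\sum_{C\in\{X,Y,Z\}}U^\dagger C_iU\otimes C_i\Big)
\]
are commuting Hermitian unitaries, and $S\prod_iW_i=U\otimes U^\dagger$. Hence $S\prod_iW_i^*=U^*\otimes U^T$.
\end{fact}

\begin{fact}[Block decomposition~\cite{HHKL}]\label{fact:hhkl}
Let $H'$ be a Hamiltonian on $n$ sites of a $D$-dimensional lattice, with $O(1)$ terms per site, each of norm and range $O(1)$. Divide the lattice into cells of side $k$. For $|s|\le1$, the unitary $e^{-isH'}$ is within $ne^{-\Omega(k)}$ of a product of $3^D$ layers. Each layer consists of unitaries $e^{\pm isH'_Q}$ on disjoint boxes $Q$ of at most $2^D$ cells, where $H'_Q$ is the sum of the terms contained in $Q$. The boxes and signs do not depend on $H'$.
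\end{fact}

\begin{fact}[Block-encodings~\cite{GSLW}]\label{fact:qsvt}
Suppose matrices have block-encodings of size and normalization at most $s$. With $\mathrm{poly}(s)$ gates and normalization, and to any inverse-polynomial precision, one can block-encode their sums, products of constantly many of them, and the inverse or square root of a positive one with spectrum in $[1/s,s]$. For a contraction $A$ so encoded, one can similarly block-encode $(1-1/s)A$ with normalization one.
\end{fact}

\section{Tilted queries}

A \emph{protocol on $B$} with work register $\mc X$ has two known isometries. The first acts on $\mc X$ and produces, among other registers, $\In_B$. The second acts after the query on the registers that the protocol holds, including $\Out_B$. The input $x$ is a unit vector on $\mc X$, $\In_{B^c}$ and arbitrary spectators. Thus the protocol makes no assumption about how the rest of the query is used.

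\begin{lemma}[Tilted query]\label{lem:tilt}
Let the following be known: a linear map $L:\mc X\to\mc Y$; a Hermitian operator $\Gamma$ on $\mc X\otimes\Rf_B$ with $\tr_{\Rf}\Gamma=0$ and $\|\Gamma\|\le1/2$; a subspace $\mc V\subseteq\mc X\otimes\Rf_B\otimes\Out_B$; and a linear map $\mc Z$ on $\mc V$. Suppose that
\begin{equation}\label{eq:gram}
\|Lu\|^2\le\langle u,(I+\Gamma)u\rangle+\|\mc Zu\|^2\qquad\text{for all }u\in\mc V.
\end{equation}
Then there is a one-query protocol on $B$, with an output flag, that has the following property. If $v=v(x)$ is supported in $\mc V$, the flag-$0$ component of the output is within $\|\mc Zv\|$ of $Lv$.
\end{lemma}

\begin{proof}
Put $A=(I+\Gamma)^{1/2}$. The map $x\mapsto A(x\otimes\Phi_B)$ is an isometry, since $\tr_{\Rf}A^2=I$. Apply it and make the query. As $A$ does not act on $\In$, the state is now $Av$.

By \eqref{eq:gram}, the map $(Au,\mc Zu)\mapsto Lu$, for $u\in\mc V$, is a well-defined contraction. Extend it by zero on the orthogonal complement and call the extension $\widetilde K$. Let $K=\widetilde K(\cdot,0)$. Apply the isometry $K\oplus(I-K^\dagger K)^{1/2}$, with the flag recording the summand. The flag-$0$ component is $KAv=Lv-\widetilde K(0,\mc Zv)$.
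\end{proof}

If the flag-$0$ component is within $\xi$ of a unit vector $y$, its overlap with $y$ has real part at least $1-\xi$. The entire output is then within $\sqrt{2\xi}$ of $y$.

\begin{lemma}[Sharing a query]\label{lem:share}
Consider protocols on disjoint sets $B_j$, with disjoint work registers $\mc X_j$ whose reduced states are $\rho_j$. Let $V_j$ be an isometry on the support of $\rho_j$. Suppose the output of protocol $j$ is within $\delta_j$ of $V_jv(x)$ for every input $x$ with reduced state $\rho_j$. Then the protocols can be run on a single query. The result is within $\sum_j\delta_j$ of feeding in every $\Phi_{B_j}$ and applying every $V_j$.
\end{lemma}

\begin{proof}
Replace the protocols by their ideal versions one at a time. When protocol $j$ is replaced, the other operations before the query leave $\rho_j$ unchanged. They therefore produce an allowed input $x$. The other operations after the query do not increase distances.
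\end{proof}

\section{Coherent access to unknown coefficients}

\subsection{Local models}

The following definition covers both shallow circuits and Hamiltonian evolution. For a linear combination of terms $z^\alpha Q$, where $z^\alpha$ is a monomial in commuting variables and $Q$ is a Pauli string, let $\wt$ be the sum of the absolute values of the coefficients.

\begin{definition}[Local model]\label{def:model}
A local model with constants $M\ge1$ and $0<\lambda\le1$ consists of the following known data. There is a finite graph of degree at most $M$, whose vertices $a$ label variables $z_a$. Each $a$ has a set $\Lambda_a$ of at most $M$ qubits, Pauli strings $C_a,R_a$ on $\Lambda_a$, and a series $O_a(z)=\sum_{j\ge0}O_a^{[j]}(z)$. Here $O_a^{[j]}$ is a real linear combination of at most $M^{j+1}$ terms $z^\alpha Q$ with $|\alpha|=j$. We require:
\begin{enumerate}
\item[(i)] $O_a^{[j]}$ involves only variables $z_c$ with $c$ within distance $j$ of $a$, and only qubits in the sets $\Lambda_c$ for such $c$.
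\item[(ii)] $f_a(z):=\tr(R_aO_a(z))$ equals $\lambda z_a$ plus terms of degree at least two.
\item[(iii)] $\wt(O_a^{[j]})\le M$ for $j=0,1$, and $\wt(O_a^{[j]})\le\lambda20^{-j}$ for $j\ge2$.
\end{enumerate}
A unitary $U$ \emph{obeys the model} with coefficients $\theta_a\in[-1,1]$ if $U^\dagger C_aU=O_a(\theta)$ for every $a$.
\end{definition}

In this section $U$ obeys a local model, and implied constants depend only on $M$ and $\lambda$. For a set $\mc S$ of labels, let $B_r(\mc S)$ be the union of $\Lambda_c$ over all $c$ within distance $r$ of $\mc S$.

Fix an order on the labels. For operators $\Theta_c$, let $\Theta^\alpha$ denote the product taken in that order. Suppose $\|\Theta_c\|\le2$ and $\|(\Theta_c-\theta_c)x\|\le e$ for each factor. Replacing the factors by scalars from right to left gives
\begin{equation}\label{eq:monomial}
\|(\Theta^\alpha-\theta^\alpha)x\|\le(1+2+\dots+2^{|\alpha|-1})e\le2^{|\alpha|}e.
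\end{equation}
This does not require the operators to commute.

\subsection{Coefficients as approximate eigenvalues}

\begin{lemma}[Eigenoperators]\label{lem:eigen}
For every integer $k\ge1$ there are $N=O(k)$ and known operators $\Theta_a$ such that $\Omega=\ket U^{\otimes N}$ satisfies
\[
\|\Theta_a\|\le2,\qquad\|(\Theta_a-\theta_a)\Omega\|\le2^{1-k}.
\]
In each copy, $\Theta_a$ acts only on reference and output qubits in $B_k(\{a\})$.
\end{lemma}

\begin{proof}
Let $A_a=R_a^T\otimes C_a$ act on $\Rf\otimes\Out$. By Fact~\ref{fact:transpose},
\begin{equation}\label{eq:onecopy}
A_a\ket U=R_a^TO_a(\theta)^T\ket U.
\end{equation}
The reference is maximally mixed. Hence $A_a$ has mean $f_a(\theta)$, of magnitude at most $1.01\lambda$, and every nonidentity Pauli string $Q$ on the reference has mean zero.

Let a bar denote the average of an observable over the $N$ copies, and put $\gamma=\lambda/(20M)$. Define $\widetilde A_a$ by clipping the eigenvalues of $\bar A_a$ to $[-3\lambda/2,3\lambda/2]$. For $Q\ne I$, define $\widetilde Q$ by clipping those of $\bar Q$ to $[-\gamma,\gamma]$. Set $\widetilde I=I$. Hoeffding's inequality gives
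\[
\|(\bar A_a-\widetilde A_a)\Omega\|,\ \|(\bar Q-\widetilde Q)\Omega\|\le\zeta:=\sqrt2\,e^{-N\gamma^2/4}.
\]

For fixed $a$, expand $R_a^TO_a(z)^T=\lambda z_aI+\sum_{\alpha,Q}c_{\alpha,Q}z^\alpha Q$, and define
\[
K_{a,\alpha}=\frac1\lambda\sum_Qc_{\alpha,Q}\widetilde Q,\qquad \Xi_a=\frac1\lambda\widetilde A_a-K_{a,0}.
\]
Condition (ii) says that $c_{\alpha,I}=0$ for $|\alpha|\le1$. Together with (iii), this gives
\[
\|\Xi_a\|\le\frac32+\frac1{20},\qquad\sum_{|\alpha|=j}\|K_{a,\alpha}\|\le20^{-j}\quad(j\ge1).
\]
Averaging \eqref{eq:onecopy} over the copies and clipping, we obtain
\begin{equation}\label{eq:fixed}
\Big\|\Big(\theta_a-\Xi_a+\sum_{|\alpha|\ge1}K_{a,\alpha}\theta^\alpha\Big)\Omega\Big\|\le\zeta':=\frac{4M\zeta}\lambda.
\end{equation}

We solve this equation recursively. Set $\Theta_a^{(0)}=0$ and
\begin{equation}\label{eq:recursion}
\Theta_a^{(r)}=\Xi_a-\sum_{1\le|\alpha|\le r}K_{a,\alpha}\big(\Theta^{(r-|\alpha|)}\big)^\alpha.
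\end{equation}
By induction and (i), $\Theta_a^{(r)}$ is supported in $B_r(\{a\})$. Its norm is at most $1.55+\sum_{j\ge1}10^{-j}\le2$. Let $e_r=\max_a\|(\Theta_a^{(r)}-\theta_a)\Omega\|$. Equations \eqref{eq:monomial} and \eqref{eq:fixed} give
\[
e_0\le1,\qquad e_r\le\zeta'+\sum_{j=1}^r10^{-j}e_{r-j}+\sum_{j>r}20^{-j}.
\]
It follows by induction that $e_r\le2^{-r}+2\zeta'$. Choose $N=O(k)$ so that $2\zeta'\le2^{-k}$, and take $\Theta_a=\Theta_a^{(k)}$.
\end{proof}

\subsection{One step of evolution from one query}

The next lemma is our main technical result. Its error does not depend on $n$ or on the size of the data register.

\begin{lemma}[One-query simulation]\label{lem:step}
Put $\eta=\lambda/(200M)$. Let $G_0$ and $G_a$, $a\in\mc S$, be known Hermitian operators on a data register, with $\|G_0\|+\sum_a\|G_a\|\le\eta$. Let
\[
V=\exp\Big(-i\Big(G_0+\sum_{a\in\mc S}\theta_aG_a\Big)\Big).
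\]
For every $B\supseteq B_{4k}(\mc S)$ there is a one-query protocol on $B$, whose work register consists of the data and the qubits of $\Omega$ located in $B$, with the following property. Its output is within $O(2^{-k/4})$ of $Vv(x)$ whenever
\begin{equation}\label{eq:admissible}
\|(\Theta_c-\theta_c)x\|\le2^{1-k}\quad\text{for all $c$ within distance $3k$ of $\mc S$.}
\end{equation}
\end{lemma}

\begin{proof}
We use series $p=\sum_{\beta,\alpha}p_{\beta,\alpha}w^\beta z^\alpha$ in two sets of commuting variables, with operator coefficients. The norms
\[
\|p\|_{(\rho)}=\sum_{\beta,\alpha}\|p_{\beta,\alpha}\|\rho^{|\beta|+|\alpha|}
\]
are submultiplicative. Truncation at total degree $k$ satisfies
\begin{equation}\label{eq:truncate}
\|p-p^{\le k}\|_{(2)}\le2^{-k}\|p\|_{(4)}.
\end{equation}
Condition (iii) gives $\|O_b\|_{(4)}\le6M$. For a polynomial $p$, define
\[
\widehat p=\sum_{\beta,\alpha}p_{\beta,\alpha}\otimes(\Theta^\beta)^\dagger\Theta^\alpha.
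\]
The map $p\mapsto\widehat p$ is linear, and $\|\widehat p\|\le\|p\|_{(2)}$.

\medskip\noindent\textbf{Step 1: The defect of unitarity.}
Write $G(z)=G_0+\sum_az_aG_a$. Differentiating $e^{isG(w)}e^{-isG(z)}$ in $s$ gives
\[
e^{iG(w)}e^{-iG(z)}-I=\sum_{a\in\mc S}(z_a-w_a)F_a,\qquad F_a=-i\int_0^1e^{isG(w)}G_ae^{-isG(z)}\,ds.
\]
Here $\sum_a\|F_a\|_{(4)}\le\eta e^{8\eta}\le2\eta$.

Next, telescope each monomial of $f_b$. By (ii), there are scalar series $h_{bc}(w,z)$ without constant term such that
\[
f_b(z)-f_b(w)=\lambda\sum_c(\delta_{bc}+h_{bc})(z_c-w_c),\qquad
\sum_c\|h_{bc}\|_{(4)}\le\sum_{j\ge2}j4^{j-1}20^{-j}<\frac12.
\]
The Neumann series $J=(I+h)^{-1}$ therefore converges, and $\sum_b\|J_{ab}\|_{(4)}\le2$. Setting $E_b=\lambda^{-1}\sum_aF_aJ_{ab}$, we get
\begin{equation}\label{eq:defect}
e^{iG(w)}e^{-iG(z)}-I=\sum_bE_b\,\big(f_b(z)-f_b(w)\big),\qquad\sum_b\|E_b\|_{(4)}\le\frac{4\eta}\lambda.
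\end{equation}

A term of degree $r\ge1$ in $h_{bc}$ has $c$ and all its variables within distance $r+1\le2r$ of $b$. So if $E_b^{\le k}\ne0$, then $b$ and all variables of $E_b^{\le k}$ lie within distance $2k$ of $\mc S$. The variables of $O_b^{\le k}$ then lie within distance $3k$. By Lemma~\ref{lem:eigen}, all operators below act only on the data and on qubits located in $B_{4k}(\mc S)$.

\medskip\noindent\textbf{Step 2: The tilt.}
Let transposed operators act on the new reference $\Rf_B$, and define
\[
\nu(w,z)=\sum_bE_b^{\le k}(w,z)\otimes\Big(R_b^T\,O_b^{\le k}(z)^T-O_b^{\le k}(w)^T\,R_b^T\Big),
\]
\[
\mc N=\tfrac12(\widehat\nu+\widehat\nu^\dagger),\qquad\Gamma=\tr_{\Rf}\mc N-\mc N.
\]
We have $\|\nu\|_{(2)}\le48M\eta/\lambda\le1/4$. Hence $\|\Gamma\|\le1/2$, and clearly $\tr_{\Rf}\Gamma=0$.

Let $L=\widehat{p}$ for $p=(e^{-iG(z)})^{\le k}$. Since the $G$'s are Hermitian, $L^\dagger L$ is the hat of $(e^{iG(w)})^{\le k}(e^{-iG(z)})^{\le k}$. Also,
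\[
\tr_{\Rf}\nu=\sum_bE_b^{\le k}\big(f_b^{\le k}(z)-f_b^{\le k}(w)\big).
\]
Equations \eqref{eq:truncate} and \eqref{eq:defect} show that $\|L^\dagger L-I-\tr_{\Rf}\widehat\nu\|=O(2^{-k})$. Taking Hermitian parts gives
\begin{equation}\label{eq:compare}
L^\dagger L\le I+\Gamma+\mc N+O(2^{-k})I.
\end{equation}

\medskip\noindent\textbf{Step 3: Bounding $\mc N$.}
Let $\mc Z_{b,\alpha}$ be the hat of $z^\alpha\big(O_b^{\le k}(z)^T-C_b\big)$, where $C_b$ acts on the new output. Since $C_b$ commutes with $R_b^T$, we may subtract it from both $O_b^{\le k}(z)^T$ and $O_b^{\le k}(w)^T$ without changing $\nu$. Both $C_b$ and the coefficients of $O_b^T$ are Hermitian. Writing $E_b^{\le k}=\sum E_{b,\beta,\alpha}w^\beta z^\alpha$, we obtain
\[
\widehat\nu=\sum_{b,\beta,\alpha}\Big((\Theta^\beta)^\dagger E_{b,\beta,\alpha}R_b^T\,\mc Z_{b,\alpha}-\mc Z_{b,\beta}^\dagger\,E_{b,\beta,\alpha}R_b^T\,\Theta^\alpha\Big).
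\]
Define weights and a map
\[
\omega_{b,\alpha}=\sum_\beta2^{|\alpha|+|\beta|}\big(\|E_{b,\beta,\alpha}\|+\|E_{b,\alpha,\beta}\|\big),\qquad
\mc Z_0u=\bigoplus_{b,\alpha}\sqrt{\omega_{b,\alpha}}\,2^{-|\alpha|}\mc Z_{b,\alpha}u.
\]
The weights sum to at most $8\eta/\lambda\le1$. By Cauchy--Schwarz, every vector $u$ satisfies
\[
|\langle u,\mc Nu\rangle|\le\|u\|\sum_{b,\alpha}\omega_{b,\alpha}2^{-|\alpha|}\|\mc Z_{b,\alpha}u\|\le\|u\|\,\|\mc Z_0u\|\le2^{-k}\|u\|^2+2^k\|\mc Z_0u\|^2.
\]
With \eqref{eq:compare}, this proves \eqref{eq:gram} on the whole space for
\[
\mc Zu=c_02^{-k/2}u\oplus2^{k/2}\mc Z_0u,
\]
where $c_0$ is a sufficiently large constant.

\medskip\noindent\textbf{Step 4: The error.}
The vector $v=v(x)$ also satisfies \eqref{eq:admissible}. By \eqref{eq:monomial}, Fact~\ref{fact:transpose} and (iii),
\[
2^{-|\alpha|}\|\mc Z_{b,\alpha}v\|\le7M\,2^{1-k}+\big\|O_b^{\le k}(\theta)-O_b(\theta)\big\|=O(2^{-k}).
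\]
Hence $\|\mc Z_0v\|=O(2^{-k})$ and $\|\mc Zv\|=O(2^{-k/2})$. Similarly, \eqref{eq:monomial} and \eqref{eq:truncate} give $\|Lv-Vv\|=O(2^{-k})$. By Lemma~\ref{lem:tilt}, the flag-$0$ component is within $O(2^{-k/2})$ of the unit vector $Vv$. The whole output is therefore within $O(2^{-k/4})$ of it.
\end{proof}

The unitary $V$ acts only on the data. Thus the ideal output leaves $\Omega$ unchanged and leaves the new probe independent of the data. The same copies of $\ket U$ can be used in every later step, and the errors add.

\subsection{Gate complexity}

\begin{lemma}[Efficient implementation]\label{lem:gates}
In Lemma~\ref{lem:step}, suppose $G_0$ and the $G_a$ consist of $\mathrm{poly}(k)$ terms in all, each on $O(1)$ qubits, with norms summing to at most $\eta$. Then the same error bound is achieved by circuits with $2^{O(k)}+O(|B|)$ gates, which can be constructed in time polynomial in their size.
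\end{lemma}

\begin{proof}
A clipped average is block-encoded, with normalization equal to its clipping level, by coherently computing the average of $N$ Pauli outcomes. Recursion \eqref{eq:recursion} then block-encodes $\Theta_a^{(r)}$ with normalization $2$. Its size obeys $s_r\le\mathrm{poly}(k)+\sum_{j=1}^rM^{j+1}(\mathrm{poly}(k)+js_{r-j})$, so $s_k=2^{O(k)}$.

Each $O_b^{\le k}$ has $2^{O(k)}$ terms. A row of $h$ has at most $(r+1)M^{r+2}\le(2M^3)^r$ terms of degree $r$, so a row of $J^{\le k}$ also has $2^{O(k)}$ terms. Cut the exponential series in $L$ and $F_a$ at order $O(k/\log k)$. By factorial decay, this adds only $O(2^{-k})$ to the error in \eqref{eq:compare}. It leaves $\mathrm{poly}(k)^{O(k/\log k)}=2^{O(k)}$ products. In the weights $\omega_{b,\alpha}$, replace each norm by its bound from the triangle inequality; these bounds still sum to at most one. Thus $L$, $\Gamma$ and $\mc Z^\dagger\mc Z$ have block-encodings of size and normalization $2^{O(k)}$.

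The operation before the query is the isometry $x\mapsto(I+\Gamma)^{1/2}(x\otimes\Phi_B)$. Since $\mc V$ is the whole space, the contraction after the query is
\[
K=L\,(I+\Gamma+\mc Z^\dagger\mc Z)^{-1}(I+\Gamma)^{1/2}.
\]
Both positive matrices have spectrum in $[1/2,2^{O(k)}]$. Fact~\ref{fact:qsvt} block-encodes the isometry and the contraction with normalization one and error $O(2^{-k})$. EPR pairs on which $\Gamma$ does not act are prepared separately. Counting the block-encoding ancillas as part of the flag, the flag-$0$ component changes by $O(2^{-k})$.
\end{proof}

\section{Reversing and reprogramming with exponentially small error}

\subsection{Results}

Fix a known graph of degree $O(1)$ on the $n$ qubits, and let $\Lambda(i)$ be the ball of radius $d=O(1)$ around $i$. We say that $U$ has \emph{known lightcones} if $U^\dagger C_iU$ is supported in $\Lambda(i)$ for all $i$ and all $C\in\{X,Y,Z\}$. This holds for depth-$d$ circuits on the graph and for quantum cellular automata of range $d$.

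\begin{theorem}[Reversing shallow circuits]\label{thm:shallow}
Let $U$ have known lightcones. Any algorithm making $m$ calls to $U^\dagger$, $U^T$, $U^*$ or controlled-$(U\otimes U^\dagger)$ can be simulated to error $\eps$ with $O(m+\log(n/\eps))$ queries to $U$ and $\mathrm{poly}(n,m,1/\eps)$ additional gates.
\end{theorem}

For the next two theorems, let $U=e^{-i\tau H}$ with $H=\sum_a\theta_aP_a$ and unknown $\theta_a\in[-1,1]$. The $P_a$ are known, distinct, nonidentity Pauli strings. Each acts on $O(1)$ qubits and overlaps at most $\Delta=O(1)$ of the strings, itself included. The time step is a known constant with
\[
0<\tau\le\frac1{800\Delta^2}.
\]

\begin{theorem}[An oracle for the coefficients]\label{thm:oracle}
Any algorithm making $m$ controlled calls to the unitaries $\sum_ae^{-is\theta_a}\ket a\!\bra a$, with $s\in[-1,1]$, can be simulated to error $\eps$ with $O(m+\log(1/\eps))$ queries to $U$ and $\mathrm{poly}(n,m,1/\eps)$ additional gates. The query bound is optimal.
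\end{theorem}

\begin{theorem}[Reprogramming a lattice Hamiltonian]\label{thm:lattice}
Suppose also that the qubits fill a box in $\mathbb Z^D$, with $D=O(1)$, and that each $P_a$ has diameter $O(1)$. Let the data consist of $O(1)$ qubits per site. Let $G_a,G_a'$ be known Hermitian operators of norm at most one on the data within distance $O(1)$ of $P_a$. For every $T\ge1$ and $|t|\le T$, the unitary
\[
\exp\Big(-it\sum_a(\theta_aG_a+G_a')\Big)
\]
can be implemented to error $\eps$ with $O(T\log^D(nT/\eps))$ queries to $U$ and $\mathrm{poly}(n,T,1/\eps)$ gates.
\end{theorem}

With $G_a'=0$, the choice $G_a=P_a$ gives $e^{-itH}$ for any real $t$, and $G_a=P_a^T$ gives evolution under $H^T$. For controlled evolution, fan the control qubit out to every site and take $G_a=\ket1\!\bra1\otimes P_a$.

\subsection{Reversing shallow circuits (Proof of Theorem~\ref{thm:shallow})}

Use labels $a=(i,C,P)$, where $C\in\{X,Y,Z\}$ and $P$ is a Pauli string on $\Lambda(i)$. Join two labels when they have the same $i$. Set
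\[
\Lambda_a=\Lambda(i),\qquad C_a=C_i,\qquad R_a=P,\qquad O_a(z)=\sum_{P'}z_{(i,C,P')}P'.
\]
This is a local model with $\lambda=1$ and $M=3\cdot4^{\max_i|\Lambda(i)|}$. The unitary $U$ obeys it with $\theta_a=\tr(P\,U^\dagger C_iU)$. If $\mc S$ is the set of labels at $i$, then $B_r(\mc S)=\Lambda(i)$ for every $r$.

The operator $W_i$ of Fact~\ref{fact:sew} has eigenvalues $\pm1$, so $W_i=\exp(-i\pi(W_i-I)/2)$. The exponent is affine in the coefficients at $i$. Splitting it into $O(1)$ equal steps, Lemma~\ref{lem:step} implements $W_i$ with $O(1)$ queries on $\Lambda(i)$.

Color the qubits with $O(1)$ colors so that qubits of one color have disjoint balls. By Lemma~\ref{lem:share}, each color costs $O(1)$ queries; unused inputs are set to $\ket0$. Applying $S$ then gives $U\otimes U^\dagger$. To implement $U^\dagger$, put the data in the second register and discard the first. The same argument with $W_i^*$ gives $U^*\otimes U^T$. For the controlled version, fan out the control, multiply each exponent by $\ket1\!\bra1$ on the local copy, and control $S$ as well.

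There are $O(nm)$ applications of Lemma~\ref{lem:step}, all using one state $\Omega$. The total error is $O(nm2^{-k/4})$, so $k=O(\log(nm/\eps))$ suffices. The number of queries is $O(k+m)=O(m+\log(n/\eps))$. Lemma~\ref{lem:gates} bounds the number of gates. \qed

\subsection{An oracle for the coefficients (Proof of Theorem~\ref{thm:oracle})}

\begin{lemma}\label{lem:ham}
The unitary $U=e^{-i\tau H}$ obeys a local model with coefficients $\theta_a$, with $\lambda=2\tau$ and $M=O(1)$. Its graph joins overlapping terms, and $\Lambda_a$ is the support of $P_a$.
\end{lemma}

\begin{proof}
Choose a single-qubit Pauli $C_a$ that anticommutes with $P_a$. Let $R_a=iP_aC_a$, which is a Pauli string up to an irrelevant sign. With $H(z)=\sum_bz_bP_b$, put
\[
O_a(z)=e^{i\tau H(z)}C_ae^{-i\tau H(z)},\qquad O_a^{[j]}=\frac{(i\tau)^j}{j!}\,\mathrm{ad}_{H(z)}^j(C_a).
\]
A nested commutator vanishes unless each new term overlaps $P_a$ or an earlier term. This proves (i). It also shows that the labels in any monomial form a connected set together with $a$. There are $O(\Delta)^j$ such monomials of degree $j$. Each multiplies a single Pauli string, with a real coefficient.

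We have $\tr(R_aC_a)=0$. Moreover, $O_a^{[1]}=2\tau\sum_bz_b\,iP_bC_a$, where the sum runs over terms that anticommute with $C_a$. The $P_b$ are distinct, so $\tr(R_aO_a^{[1]})=2\tau z_a$. This proves (ii).

There are at most $l\Delta$ choices for the $l$-th term of a nonzero nested commutator, and each commutator contributes a factor of $2$. Hence $\wt(O_a^{[j]})\le(2\Delta\tau)^j$. For $j\ge2$ we have $(40\Delta\tau)^j\le1600\Delta^2\tau^2\le2\tau$, which proves (iii).
\end{proof}

For each $a$, apply Lemma~\ref{lem:step} with $\mc S=\{a\}$, $B=[n]$, a one-dimensional data register, and $G_a=s/\lceil1/\eta\rceil$. The protocol maps $\Omega$ to within $O(2^{-k/4})$ of $e^{-i\theta_aG_a}\Omega\otimes\ket U$. Only the phase of this vector depends on $a$.

Now control the isometries before and after the query on $\ket a$, using $G_a=0$ when the oracle's control qubit is off. The query itself remains uncontrolled. The errors in different branches are orthogonal, so the total error is still $O(2^{-k/4})$. Repeating $\lceil1/\eta\rceil$ times implements one call. Taking $k=O(\log(m/\eps))$ proves the upper bounds, using Lemma~\ref{lem:gates} for the gates. The lower bound is Proposition~\ref{prop:oracle}. \qed

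\subsection{Reprogramming a lattice Hamiltonian (Proof of Theorem~\ref{thm:lattice})}

Let $H'=\sum_a(\theta_aG_a+G_a')$. Split the evolution into $\lceil T\rceil$ intervals of length at most one, and apply Fact~\ref{fact:hhkl} to each with cells of side $k$.

Each box contains $O(k^D)$ terms. Its evolution is therefore a product of $O(k^D)$ equal steps, each allowed by Lemma~\ref{lem:step}. By Lemma~\ref{lem:ham}, the set $B_{4k}(\mc S)$ for these steps lies within lattice distance $O(k)$ of the box. Each such enlarged box meets $O(1)$ others of its layer. So the boxes of a layer can be divided into $O(1)$ classes, within which Lemma~\ref{lem:share} applies.

Each interval thus costs $O(k^D)$ queries, and preparing $\Omega$ costs $O(k)$. The total error is
\[
O(nTk^D2^{-k/4})+O(nT)\,e^{-\Omega(k)},
\]
which is at most $\eps$ for a suitable $k=O(\log(nT/\eps))$. Lemma~\ref{lem:gates} bounds the number of gates. \qed

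\section{Reversing shallow circuits with zero error}

\begin{theorem}[Exact reversal]\label{thm:exact}
Let $U$ have known lightcones. There is a protocol that halts with probability one and, whenever it halts, has applied exactly $U\otimes U^\dagger$. For every $0<\delta\le1/2$, with probability at least $1-\delta$ it uses $O(\log(n/\delta))$ queries and $O(n\log(n/\delta))$ one- and two-qubit gates. The same holds for $U^*\otimes U^T$.

If $U$ is instead a depth-$d$ circuit of two-qubit gates with arbitrary unknown connectivity, both unitaries can be implemented exactly with $n^{O(2^d)}\log(1/\delta)$ queries, with probability at least $1-\delta$.
\end{theorem}

Fix a single-qubit Pauli $C$ in a set $B$, and suppose that
\[
O=U^\dagger CU=\sum_{j=1}^Mo_jP_j,
\]
where the $P_j$ are known distinct Pauli strings on $B$. The coefficients are real and $\sum_jo_j^2=1$. Define the \emph{program state}
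\[
\pi_o=\frac1{\sqrt2}\Big(\ket0+\sum_{j=1}^Mo_j\ket j\Big).
\]

\subsection{Preparing and using a program}

\begin{lemma}[An exact program]\label{lem:program}
Using $M$ queries on $B$, one can prepare $\pi_o$ exactly, in a product with all other registers, with heralded success probability $2/(1+M^2)$. This holds for arbitrary inputs outside $B$.
\end{lemma}

\begin{proof}
For an operator $Q$ on $\In_B$, write $\psi_Q=Q\Phi_B$. The vectors $\psi_{P_j}$ are orthonormal. On $M$ slots, each holding a copy of $\Rf_B\otimes\In_B$, let $\Sigma=\psi_{P_1}\wedge\dots\wedge\psi_{P_M}$ be their normalized antisymmetric product.

Let $\Sigma_{j,t}$ be the unit vector with $(-1)^{j+t}\Phi_B$ in slot $t$ and the normalized antisymmetric product of the $\psi_{P_l}$, $l\ne j$, in the other slots. Write $O_t$ for $O$ acting on the input in slot $t$. Laplace expansion gives
\begin{equation}\label{eq:cramer}
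\frac1{\sqrt M}\sum_tO_t\Sigma_{j,t}=\psi_{P_1}\wedge\dots\wedge\psi_O\wedge\dots\wedge\psi_{P_M}=o_j\Sigma,
\end{equation}
where $\psi_O$ occupies position $j$.

With $\ket+=M^{-1/2}\sum_t\ket t$, prepare
\[
\frac1{\sqrt{1+M^2}}\Big(\ket0\ket+\Sigma+\sum_{j,t=1}^M\ket j\ket t\Sigma_{j,t}\Big).
\]
Query every slot. If the first register is nonzero, apply $C$ to the output of the slot named by the second register. Since $CU=UO$, this is the same as applying $O_t$ before the queries. Finally, test whether the second register is $\ket+$. By \eqref{eq:cramer}, the successful branch is $\sqrt{2/(1+M^2)}\,\pi_o$ tensored with a unit vector.
\end{proof}

\begin{lemma}[Success or draw]\label{lem:draw}
There is a one-query protocol on $B$ that takes a data register and $\pi_o\otimes\pi_o$. With probability $1/(32M^2)$ it applies exactly controlled-$O$ to the data. Otherwise it leaves the data unchanged. The outcome is heralded, and the same holds for controlled-$O^T$.
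\end{lemma}

\begin{proof}
Let $G_0=\ket0\!\bra0\otimes I$ and $G_j=\ket1\!\bra1\otimes P_j$, with $P_j^T$ in place of $P_j$ for the transposed version. The target is $G(o)=G_0+\sum_jo_jG_j$. Let $\mc X$ be the span of all vectors $\phi\otimes\pi_o\otimes\pi_o$, where $\phi$ is a data vector and $o$ is any real vector with $(\sum_jo_jP_j)^2=I$. This is a known subspace, and $G(o)^2=I$ for all such $o$. Subscripts $1$ and $2$ on bras and kets refer to the two programs.

On the first program and the reference, define
\[
\ell=\sum_{j=1}^M\bra j_1\otimes P_j^T,\qquad\ell_0=\bra0_1,\qquad D_j=\ell_0^\dagger P_j^T\ell-\ell^\dagger P_j^T\ell_0.
\]
Then $\|D_j\|\le2\sqrt M$ and $\tr_{\Rf}D_j=\ket0\!\bra j-\ket j\!\bra0$. On the data and the second program, define
\[
g=\sum_{j=0}^MG_j\otimes\bra j_2,\qquad E_j=\tfrac12\big(g^\dagger G_j\bra0_2-\ket0_2G_jg\big).
\]
Then $\|E_j\|\le\sqrt M$. Both $D_j$ and $E_j$ are anti-Hermitian, so $\mc N=\sum_{j=1}^MD_j\otimes E_j$ is Hermitian. Its norm is at most $2M^2$.

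Let $\mc V$ consist of the $u\in\mc X\otimes\Rf_B\otimes\Out_B$ with $\ell u=C\ell_0u$. By Fact~\ref{fact:transpose}, the actual vector $v(x)$ is supported in $\mc V$. Since $C$ is Hermitian and commutes with $P_j^T$ and $E_j$,
\begin{equation}\label{eq:null}
\langle u,\mc Nu\rangle=0\qquad\text{for all }u\in\mc V.
\end{equation}

Put $L_1=\bra0_1g$ and $L_0=\bra0_1\bra0_2$. For $y=\phi\otimes\pi_o\otimes\pi_o$ we have $L_1y=G(o)\phi/2$ and $L_0y=\phi/2$. If $y'=\phi'\otimes\pi_{o'}\otimes\pi_{o'}$ is another such vector, then
\begin{align*}
\langle y',(\tr_{\Rf}\mc N)y\rangle
&=\frac18\sum_j(o_j-o_j')\big\langle\phi',\big(G(o')G_j-G_jG(o)\big)\phi\big\rangle\\
&=\frac14\big\langle\phi',\big(G(o')G(o)-I\big)\phi\big\rangle
=\big\langle y',(L_1^\dagger L_1-L_0^\dagger L_0)y\big\rangle.
\end{align*}
So $\tr_{\Rf}\mc N$ and $L_1^\dagger L_1-L_0^\dagger L_0$ have the same compression to $\mc X$.

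Set $\gamma=1/(8M^2)$, and let $\Gamma$ be the compression of $\gamma(\tr_{\Rf}\mc N-\mc N)$ to $\mc X\otimes\Rf_B$. It has norm at most $1/2$ and zero partial trace. Define
\[
L=\sqrt\gamma\,L_1\oplus(I-\gamma L_0^\dagger L_0)^{1/2}.
\]
By \eqref{eq:null}, $\|Lu\|^2=\langle u,(I+\Gamma)u\rangle$ on $\mc V$. Lemma~\ref{lem:tilt} applies with $\mc Z=0$. Since $\|Lv(x)\|=1$, the output is exactly $Lv(x)$.

Measure which summand occurred. The first has probability $\gamma/4$ and applies $G(o)$. The second acts only on the programs.
\end{proof}

\subsection{Sewing the exact gates (Proof of Theorem~\ref{thm:exact})}

In one \emph{round}, run Lemma~\ref{lem:program} $8M^2$ times. The expected number of programs is at least $8$, so by Chebyshev's inequality we get two with probability at least $1/2$. If we do, run Lemma~\ref{lem:draw}. A round costs $O(M^3)$ queries and succeeds with probability at least $1/(64M^2)$. A failed round leaves the data unchanged. Thus controlled-$O$ is implemented exactly within $O(M^5\log(1/\delta'))$ queries, except with probability $\delta'$.

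Write $S_i$ as three CNOTs, and reverse the middle one with Hadamards on the second register. All three gates are then controlled by the second register, and they apply $X_i$, $Z_i$ and $X_i$ to the first. Conjugating by $U$ shows that $W_i$ is a product of Hadamards and three gates controlled-$U^\dagger C_iU$. Likewise, $W_i^*$ uses their transposes.

With known lightcones, take $B=\Lambda(i)$ and $M=O(1)$, and color the qubits as before. Qubits of one color run their rounds simultaneously. For Lemma~\ref{lem:draw}, this is justified by Lemma~\ref{lem:share}. For Lemma~\ref{lem:program}, moving each $C$ before the queries makes the different procedures act on disjoint registers. A union bound with $\delta'=\delta/(3n)$ gives $O(\log(n/\delta))$ queries. Every local operation acts on $O(1)$ qubits, which gives the gate count. Fact~\ref{fact:sew} completes the proof in this case.

With unknown connectivity, $U^\dagger C_iU$ acts on at most $2^d$ qubits. Take $B=[n]$, and let the $P_j$ be all Pauli strings of weight at most $2^d$, so that $M\le(4n)^{2^d}$. Implement the $3n$ controlled gates one after another. \qed

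\section{Lower bounds}

We first record the standard hybrid argument for the cost of learning.

\begin{proposition}[Learning first]\label{prop:learn}
Outputting, with probability $2/3$, a classical description of a channel within diamond distance $\eps$ of $U^\dagger$ requires $\Omega(n/\eps)$ queries. This holds even if $U$ is a product of single-qubit $Z$ rotations.
\end{proposition}

\begin{proof}
Let $U_s=\bigotimes_ie^{-i\gamma s_iZ}$, where $s\in\{\pm1\}^n$ is uniformly random and $\gamma=20\eps/n$. Strings at Hamming distance $h$ give channels at diamond distance $\sin(2\gamma h)$. This exceeds $2\eps$ when $h\ge n/10$. The learner therefore guesses a random bit of $s$ with probability at least $\frac23\cdot\frac9{10}=0.6$. Flipping one bit changes the final state of a $q$-query algorithm by at most $2\gamma q$, so this probability is at most $1/2+\gamma q$.
\end{proof}

The next argument is a robust version of the bound for pair interactions in~\cite{JWB}. It differentiates the protocol at the identity, as in~\cite{OYM}.

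\begin{proposition}[Unknown geometry]\label{prop:geometry}
Suppose a $q$-query protocol implements $U^\dagger$ to error $\eps$ for every $U=e^{-i\varphi Z_iZ_j}$, with $i\ne j$ and $\varphi\in\mathbb R$. Then $q=\Omega(\min\{n,\eps^{-1/2}\})$.
\end{proposition}

\begin{proof}
Purify the protocol, and label basis states by their $Z$ eigenvalues $x\in\{\pm1\}^n$. For $U=I$ and input $\ket x$, let $\Psi_t^x$ be the state before query $t$, and let $\Psi^x$ be the final state. Put $\mu_{ij}(x)=\sum_t\langle\Psi_t^x,Z_iZ_j\Psi_t^x\rangle$, with the Paulis acting on the query register.

For $x\ne y$, run the protocol on $(\ket x+\ket y)/\sqrt2$. Let $p(\varphi)$ be the final expectation of $A=i\ket y\!\bra x-i\ket x\!\bra y$. It is within $2\eps$ of $\sin(\varphi(y_iy_j-x_ix_j))$, and $|p''|\le4q^2$. Taylor's theorem at $\varphi=\sqrt\eps/q$ gives
\[
p'(0)=y_iy_j-x_ix_j+O(q\sqrt\eps).
\]

Correctness at $U=I$ on the entangled input $(\ket0\ket x+\ket1\ket y)/\sqrt2$ shows that $\Psi^x$ and $\Psi^y$ are within $O(\sqrt\eps)$ of $\ket x\otimes\chi$ and $\ket y\otimes\chi$, for a common $\chi$. Hence $A(\Psi^x+\Psi^y)=i(\Psi^y-\Psi^x)+O(\sqrt\eps)$. Differentiating the $q$ queries now gives
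\[
p'(0)=\mu_{ij}(x)-\mu_{ij}(y)+O(q\sqrt\eps).
\]

Equate the two expressions; the resulting identity is trivial for $x=y$. Fix $y$, multiply by $x_ix_j$ and average over $x$. This yields $\mathbb E_x[x_ix_j\mu_{ij}(x)]=-1+O(q\sqrt\eps)$. On the other hand,
\[
\sum_{i\ne j}x_ix_jZ_iZ_j=\Big(\sum_ix_iZ_i\Big)^2-n\ge-n.
\]
Summing over $i\ne j$, we conclude that $qn\ge n(n-1)(1-O(q\sqrt\eps))$.
\end{proof}

\begin{proposition}[Optimality of the coefficient oracle]\label{prop:oracle}
The simulation in Theorem~\ref{thm:oracle} requires $\Omega(m+\log(1/\eps))$ queries.
\end{proposition}

\begin{proof}
Let one coefficient be $\theta$ and set the others to zero. For $m\ge4$, an algorithm with $m$ controlled calls distinguishes $\theta=0$ from $\theta=\pi/m$ perfectly. With $q$ queries to $U$, the two final states differ by at most $q\tau\pi/m$. So $q=\Omega(m)$.

Next, put $y=\tau\theta$. A Hadamard test with one call at $s=\tau$ accepts with probability $(1+\cos y)/2$. The acceptance probability of a $q$-query simulation is a trigonometric polynomial in $y$, of degree at most $2q$, with only even frequencies. The difference has a Fourier coefficient of magnitude $1/4$, so its maximum magnitude on $\mathbb R$ is at least $1/4$. On $[-\tau,\tau]$ its magnitude is at most $\eps$. By Lagrange interpolation at equally spaced points of this interval, the two maxima differ by a factor of at most $c^{q+1}$, where $c$ depends only on $\tau$. Hence $q=\Omega(\log(1/\eps))$.
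\end{proof}

\end{document}
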